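# Anchored FTPL: Decision-Focused Learning under Delayed Bandit Feedback at the Single-Level Price of Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning composes a predictor with a solver. When outcomes are delayed, this composition has been argued to amplify the cost of stale information. We determine that cost for linear decision losses, i.i.d. contexts and adversarial costs. The decision set in $\mathbb R^q$ and the class of $N$ predictor–solver pipelines are arbitrary, and only the realized cost of each executed decision is observed.

With horizon $T$ and total delay $D$, regret $O(\sqrt{qT\ln N}+\beta\sqrt D)$ is achievable. Here $\beta$ is the minimax constant of single-level, full-information online linear optimization on the decision set. The delay term does not depend on the predictors, and its coefficient is optimal up to a universal constant for every finite decision set.

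The same delay term is attainable when the predictors are accessible only through an offline training oracle, given unlabeled contexts. The first term is then $\tilde O(q\sqrt{T\ln N})$, even with exponentially many decisions. For $K$ options, the oracle-efficient regret is $\tilde O(\sqrt{KT\ln N})+O(\sqrt{D\ln K})$, which is minimax optimal up to logarithmic factors in the first term.

## 1 Introduction

A routing system predicts edge costs from features, computes a shortest path, and learns the travel time only later. Decision-focused learning (DFL) judges the predictor by the cost of the decisions it induces [10]. As a function of the predictor's parameters, this cost is usually non-convex and often piecewise constant.

**Is staleness amplified?** Amoh, Parker and Marrero [2] argue that delay interacts with the sensitivity of the inner solver, an effect they call staleness amplification. Their gradient-transport guarantees assume strongly convex inner and outer objectives, and they leave the non-convex case open. Some evidence suggests that rich predictors do make delay more expensive: with $N$ policies and adversarial contexts, delay costs $\Theta(\sqrt{D\ln N})$ [17]. We show that with i.i.d. contexts, neither the predictor nor the solver adds to the price of delay.

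**Anchoring: separating delay from the predictor.** Delayed algorithms usually slow down the parameters or the weights on policies. We instead attach to every context a slowly moving *anchor* in decision space, and penalize the learner for its distance from the anchor. This distance is a known function of the context, so the penalty can be charged immediately on a sampled context. Only the anchor pays for delay, and it solves a single-level problem.

A second difficulty is that a late bandit observation was collected under an old distribution. We pay for its variance when the decision is made, and recover the payment when the observation arrives.

**Contributions.**

1. *Reduction.* Anchoring makes the cost of arbitrary, unknown delays additive and independent of the predictor class (Theorem 1).
2. *Optimal rates.* We obtain regret $O(\sqrt{qT\ln N}+\beta\sqrt D)$ and show that $\beta$ cannot be improved (Theorems 2 and 4).
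3. *Oracle efficiency.* A follow-the-perturbed-leader (FTPL) algorithm attains $\sqrt T$ regret and the same delay term on every decision set, using only offline training with linear costs (Theorem 3).

### 1.1 Related Work

Table 1 lists the closest results.

**Table 1.** Comparison with related work. Logarithms in $T$ are omitted, and $B$ is the range of a mirror map on the decision set.

| Work | Setting | Delay | Oracle-efficient | Regret |
|---|---|---|---|---|
| Amoh et al. [2] | strongly convex bilevel, hypergradients | ✓ | n/a | $\sqrt{T\sigma_{\max}}+T\epsilon_{\rm inner}^2$ |
| Capitaine et al. [7] | DFL, full feedback, margin condition | ✗ | ✓ | $T^{3/4}$ |
| Ito et al. [15] | linear bandit, no contexts, constant delay | ✓ | n/a | $q\sqrt T+\sqrt{qD}$ |
| Levy et al. [17] | $K$ options, adversarial contexts | ✓ | ✗ | $\sqrt{KT\ln N}+\sqrt{D\ln N}$ |
| Banihashem, Hajiaghayi [4] | $K$ options, i.i.d. contexts | ✗ | ✓ | $\sqrt{KT\ln N}$ |
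| **Theorem 2** | any decision set, i.i.d. contexts | ✓ | ✗ | $\sqrt{qT\ln N}+\beta\sqrt D$ |
| **Theorem 3** | $K$ options, i.i.d. contexts | ✓ | ✓ | $\sqrt{KT\ln N}+\sqrt{D\ln K}$ |
| **Theorem 3** | any decision set, i.i.d. contexts | ✓ | ✓ | $q\sqrt{T\ln N}+\sqrt{BD}$ |

For DFL with bandit feedback, Benslimane et al. [5] prove stationarity guarantees under realizability. For $K$ options without delay, the oracle-efficient rate went from $T^{3/4}$ [18] to $T^{2/3}$ [21] to $\sqrt T$ [4]. Wei [23] obtains $\sqrt T$ regret for linear bandits by FTPL, and van Erven et al. [22] treat linear bandits with random action sets. Without contexts, the delay term $\sqrt{D\ln K}$ for arbitrary delays is due to Zimmert and Seldin [24]. To our knowledge, no earlier oracle-efficient algorithm for general policy classes and adversarial costs has an additive delay term.

Several of our ingredients have precedents:

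- We use FTPL [16], random playout [18], and Poissonized synthetic samples [13].
- The perturbation covariance accumulates in the manner of full-matrix AdaGrad [9].
- The distance penalty resembles the constraint reduction of [8].
- The variance bonus in our exponential-weights learner resembles that of [6].
- Theorem 4(a) is a version of the universality of mirror descent [20, 12], and Theorem 4(b) uses the block argument of [25].
- The ordering of plays and arrivals as events follows [19].

## 2 Problem Formulation

### 2.1 Online DFL with Delayed Bandit Feedback

Let $\mathcal W\subset\mathbb R^q$ be a compact decision set spanning $\mathbb R^q$. Let $\mathcal C$ be a compact, convex, symmetric set of cost vectors with $|\langle c,w\rangle|\le1$ on $\mathcal C\times\mathcal W$. We write $\|u\|=\max_{c\in\mathcal C}\langle c,u\rangle$, use $|u|$ for the Euclidean norm, and set $|u|_G^2=u^\top Gu$. Losses that are linear in known features of the decision, such as quadratic losses, fit this form.

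A *policy* $\pi:\mathcal X\to\mathcal W$ is a predictor followed by the solver as deployed, whether exact or approximate. The class $\Pi$ has at most $N$ policies, where $N\ge3$. For $p$ parameters of $b$ bits each, $\ln N=O(pb)$. We assume no convexity, smoothness, margin or realizability.

In round $t$ the learner sees $x_t$ and executes $w_t\in\mathcal W$. At the end of round $t+d_t$ it receives $(t,\ell_t)$, where $\ell_t=\langle c_t,w_t\rangle$. We take $d_t\le T-t$ without loss of generality and set $D=\sum_td_t$. The decision regret is
$$\mathrm{Regret}_T=\mathbb E\Big[\sum_{t=1}^T\langle c_t,w_t\rangle-\min_{\pi\in\Pi}\sum_{t=1}^T\langle c_t,\pi(x_t)\rangle\Big].$$

### 2.2 The Training Oracle and the Single-Level Benchmark

A dataset $S$ is a finite list of pairs $(x,y)\in\mathcal X\times\mathbb R^q$. We identify it with the vector in $\mathbb R^\Pi$ given by $S(\pi)=\sum_{(x,y)\in S}\langle y,\pi(x)\rangle$. The *training oracle* returns a minimizer of $S(\pi)$, chosen by a fixed rule. This is offline DFL on the dataset $S$.

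Let $\mathrm{Val}_n$ be the minimax regret of $n$ rounds of online linear optimization on $\operatorname{conv}\mathcal W$ with costs in $\mathcal C$. That game has full information, no contexts and no delay. Define
$$\beta=\sup_{n\ge1}\mathrm{Val}_n/\sqrt n ,$$
and assume $\beta>0$. For $K$ options, meaning $\mathcal W=\{e_1,\dots,e_K\}$ and $\mathcal C=[-1,1]^K$, we have $\beta=\Theta(\sqrt{\ln K})$. For Euclidean unit balls, $\beta=\Theta(1)$.

## 3 Anchored FTPL Algorithm

### 3.1 Building Blocks

**Anchors.** An *anchor rule with constant $B$* consists of a deterministic online algorithm for each $\eta>0$. It maps $g_1,\dots,g_{i-1}\in\mathcal C$ to $a_i\in\operatorname{conv}\mathcal W$ so that, for all $n$ and all $u\in\mathcal W$,
$$\|a_{i+1}-a_i\|\le\eta,\qquad\sum_{i\le n}\langle g_i,u-a_i\rangle\le B/\eta+\eta n.\tag{1}$$
Lazy mirror descent is an anchor rule whenever its mirror map is 1-strongly convex for $\|\cdot\|$ and has range at most $B$. This gives $B=\ln K$ for $K$ options and $B=1/2$ for balls. A quadratic mirror map always gives $B\le q/2$, by (F4) in Appendix A.

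**The stale-sample game.** A *base learner* plays the following game for $n$ steps. At step $i$:

1. The learner publishes a kernel $P_i(\cdot\mid x)$ on $\mathcal W$, with mean $p_i(x)$.
2. The environment, knowing the past, either passes or chooses a cost function $f_i:\mathcal X\to\mathcal C$ and a *source* $s\le i$. If it passes, $f_i=0$. Each index is a source at most twice.
3. Unless the environment passed, the learner receives a report $(s,x,w,\ell)$. Given the past, $x\sim\mu$, $w\sim P_s(\cdot\mid x)$, $|\ell|\le1$ and $\mathbb E[\ell\mid x,w]=\langle f_i(x),w\rangle$.

Here $\mu$ is the context distribution, and $\mathbb E_x$ denotes integration against it. The base learner has *stale regret* $R(n)$ if, for all environments and all $\pi\in\Pi$,
$$\mathbb E\sum_{i\le n}\mathbb E_x\langle f_i(x),p_i(x)-\pi(x)\rangle\le R(n).$$
The sample comes from an old kernel, but the cost is charged to the current one.

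### 3.2 Per-Round Procedure

Each round $t$ generates a *play* event and an *arrival* event. Number the $2T$ events chronologically, breaking ties among arrivals by round. Let $t^-$ and $t^+$ be the indices of the two events of round $t$. Let $\sigma_i$ be the number of rounds pending after event $i$, and put $\Gamma_i=\sum_{i'\le i}(1+\sigma_{i'})$.

> **Algorithm 1 (Anchoring).** Start a base learner with $n=2T$. At event $i$:
>
> 1. Let $z=\lceil\log_4\Gamma_i\rceil$. If $z$ is new, restart the anchor rule with $\eta=2^{-z}\sqrt B$.
> 2. Obtain $P_i$ from the base learner. If $i=t^-$, execute $w_t\sim P_i(\cdot\mid x_t)$.
> 3. For each $x$, let $a_i(x)$ be the output of the anchor rule on the vectors $g_{i'}(x)$, $i'<i$, since the last restart. Choose $g_i(x)\in\mathcal C$ with $\langle g_i(x),p_i(x)-a_i(x)\rangle=\|p_i(x)-a_i(x)\|$.
> 4. Toss a fair coin.
>    - On heads, draw $x\sim\mu$ and $w\sim P_i(\cdot\mid x)$, and report $(i,x,w,\langle g_i(x),w\rangle)$.
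>    - On tails, report $(t^-,x_t,w_t,\ell_t)$ if $i=t^+$, and pass if $i$ is a play event.

Functions of $x$ are evaluated only at the contexts where they are needed.

### 3.3 An Oracle-Efficient Base Learner

To treat general sets and $K$ options together, split $\mathbb R^q$ into $k$ blocks of size $r$ such that every decision is supported on one block. The choice $k=1$, $r=q$ is always valid. For $K$ options take $k=K$, $r=1$. Write $w^j$ for block $j$ of $w$, and assign the zero decision, if present, to block 1.

For each block, fix a distribution $\xi_j$ on its decisions. Choose coordinates and a number $h$ so that
$$\mathbb E_{\xi_j}\big[w^j(w^j)^\top\big]=I_r,\qquad |w|^2\le h\quad\text{for all }w\in\mathcal W.\tag{2}$$
Necessarily $h\ge r$, and an optimal design gives $h=r$. A 2-approximate barycentric spanner, computable by linear optimization over each block's decisions, gives $h=4r^2$ [3]. By (2), every $c\in\mathcal C$ has $|c^j|\le1$, so $|c|^2\le k$.

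Set
$$\lambda=\ln(1+n),\quad A=8r\lambda,\quad\rho=\sqrt{\frac{kh\lambda}{rn\ln N}},\quad M=\lceil h\lambda n\rceil,\quad L=\lceil\log_2(\rho n)\rceil,$$
and $b_l=2^{-l}\rho$ for $l=0,\dots,L$. If $n<8khr\lambda^3\ln N$, the base learner plays arbitrarily. Otherwise its state has three parts:

- a dataset $S$, initially empty;
- matrices $V(x,j)$, initially $AnI_r$;
- a *stock* $m(x,j,l)$, initially $4/b_l$.

The *perturbation* $Z$ is a random dataset with two independent parts. The *static part* has $n$ independent pairs with $x\sim\mu$ and $y\sim\mathcal N(0,2kI_q)$. The *Poisson part* is a Poisson process of triples $(x,j,l)$ with intensity $m(x,j,l)\mu(dx)$. Each triple contributes a pair $(x,y)$ with $y\sim\mathcal N(0,16b_lV(x,j))$ placed in block $j$. A *leader* is the oracle's output on $S+Z$ for a fresh $Z$.

> **Algorithm 2 (Prepaid FTPL).** At step $i$:
>
> 1. **Deposit.** Repeat the following *substep* $n$ times. Draw $M$ independent leaders. For each $(x,j)$, let $\hat\Sigma$ be the average of $\pi^j(x)\pi^j(x)^\top$ over them. Let $\delta>0$ solve $\delta=\frac h\rho\operatorname{tr}\big(V^{-1}(\hat\Sigma+\delta I)^{-1}\big)$. Put $H=(\hat\Sigma+\delta I)^{-1}$ and update $V\leftarrow V+\frac AnH$.
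> 2. **Publish.** Let $\bar\Sigma(x,j)$ and $\bar\delta(x,j)$ be the averages of $\hat\Sigma$ and $\delta$ over these substeps. Let $\hat Q_i(x)$ be the empirical law of the $nM$ leaders' decisions at $x$. With $\Delta_i(x)=\sum_j\bar\delta(x,j)$, publish
> $$P_i(\cdot\mid x)=\frac{\hat Q_i(x)+\sum_j\bar\delta(x,j)\,\xi_j}{1+\Delta_i(x)}.$$
> 3. **Record.** Put $H_i=(\bar\Sigma+\bar\delta I)^{-1}$. The *level* of a decision $w$ in block $j$ is the largest $l\le L$ with $b_l\ge|H_iw^j|^2_{V^{-1}}$, using the current $V$. Let $\nu_i(x,j,l)$ be the probability of block $j$ and level $l$ under $P_i(\cdot\mid x)$.
> 4. **Withdraw.** On a report $(s,x,w,\ell)$ with $w$ in block $j$, append $(x,y)$ to $S$, where $y=\ell H_s(x,j)w^j$ in block $j$. Then set $m\leftarrow m-\nu_s$.

The equation for $\delta$ has a unique solution because its right side is positive, continuous and decreasing. Lemma 1 shows that levels exist and that the stock stays nonnegative.

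### 3.4 Cost and Memory Analysis

Each event uses $nM=\tilde O(hT^2)$ oracle calls on datasets of expected size $O(kT)$. The algorithm stores the leaders and reports. It evaluates $V$, $m$, $P_i$ and $a_i$ at a context by replaying their recursions, with no further oracle calls. The Poisson part is sampled by thinning.

The expected total work is therefore polynomial in $T$, $q$ and $h$, and $\Pi$ is never enumerated. We count real arithmetic, sampling, policy evaluation, the scalar equation for $\delta$, an anchor step and linear maximization over $\mathcal C$ as primitive operations. We take each $\xi_j$ to have polynomial support, as both designs above do.

## 4 Theoretical Analysis

Proofs are in Appendix B.

### 4.1 Assumptions

- **(A1)** The pairs $(x_t,c_t)\in\mathcal X\times\mathcal C$ are independent across rounds, and $x_t\sim\mu$. The law of $c_t$ given $x_t$ is fixed in advance and may vary arbitrarily with $t$.
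- **(A2)** The delays are fixed in advance and unknown to the learner. Feedback may arrive out of order.
- **(A3)** The learner can draw fresh unlabeled contexts from $\mu$.

Assumption (A1) covers both oblivious adversarial cost functions and the usual i.i.d. model of DFL.

### 4.2 Delay Is Additive

We first ask what delay costs once stale samples can be handled.

**Theorem 1 (Anchoring).** *Assume (A1)–(A3). With an anchor rule of constant $B$ and a base learner of stale regret $R$, Algorithm 1 satisfies*
$$\mathrm{Regret}_T\le2R(2T)+\sqrt{2T\ln N}+56\sqrt{B(T+D)}.$$

The theorem requires no stability of the base learner.

**Theorem 2 (No staleness amplification).** *There is a base learner with $R(n)\le8\sqrt{qn\ln N}$. Hence, under (A1)–(A3),*
$$\mathrm{Regret}_T\le25\sqrt{qT\ln N}+56\sqrt{B(T+D)}.$$
*The same bound holds without (A3), up to a universal constant factor.*

Theorem 4(a) provides $B=24\beta^2$, and $\beta=O(\sqrt q)$. The regret is thus $O(\sqrt{qT\ln N}+\beta\sqrt D)$.

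### 4.3 Offline Training Suffices

The learner of Theorem 2 keeps a weight for every policy. The next result needs only the oracle.

**Theorem 3 (Oracle efficiency).** *Algorithm 2 has stale regret $O(\lambda^{3/2}\sqrt{qhn\ln N})$. Hence, under (A1)–(A3), Algorithms 1 and 2 together satisfy*
$$\mathrm{Regret}_T\le C\sqrt{qhT\ln N}\,\ln^{3/2}(1+T)+56\sqrt{B(T+D)}$$
*for a universal constant $C$. In particular:*

- *for every decision set, an optimal design gives $\tilde O(q\sqrt{T\ln N})+O(\sqrt{B(T+D)})$;*
- *for $K$ options, the regret is $\tilde O(\sqrt{KT\ln N})+O(\sqrt{D\ln K})$.*

The first case includes shortest paths, matchings and transport plans when only the total cost is observed. At $D=0$, the second recovers the rate of [4] up to a factor $\sqrt{\ln T}$.

### 4.4 Lower Bound

Finally, we ask whether the coefficient of $\sqrt D$ is right for each decision set.

**Theorem 4 (The price of delay).**

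*(a) An anchor rule with $B=24\beta^2$ exists.*

*(b) Let $\mathcal W$ be finite, let $\Pi$ contain the constant policies, and let $d_t=\min\{d,T-t\}$. Every learner has worst-case regret at least $(d+1)\mathrm{Val}_{\lfloor T/(d+1)\rfloor}$. Consequently, a guarantee $\mathrm{Regret}_T\le o(T)+b\sqrt D$ that holds uniformly over delays requires $b\ge\beta$.*

The optimal coefficient is therefore $\Theta(\beta)$, however rich $\Pi$ is. The rule in (a) makes no oracle calls, but we do not claim that it runs in polynomial time.

For $K$ options, the classical bound $\mathrm{Val}_n=\Omega(\sqrt{n\ln K})$ for $n\ge\ln K$ turns (b) into $\Omega(\sqrt{D\ln K})$ whenever $\lfloor T/(d+1)\rfloor\ge\ln K$. For $K\le N$ and $T\ge K\ln N$, some class of $N$ policies forces regret $\Omega(\sqrt{KT\ln N/\ln K})$, even with i.i.d. data and no delay [1]. So for $K$ options, Theorems 2 and 3 are optimal up to logarithmic factors in the first term.

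## 5 Conclusion

With i.i.d. contexts and linear decision losses, the predictor class determines the cost of learning and the decision set determines the cost of delay. The two costs add. This separation persists under bandit feedback and when the predictor can only be trained offline.

**Limitations and Future Work.** For general decision sets, the first term of Theorem 3 exceeds that of Theorem 2 by a factor $\tilde O(\sqrt q)$. We were unable to close this gap. Theorem 3 also needs an exact oracle and polynomially many unlabeled contexts, and its running time is far from practical.

Our setting does not contain that of [2], which allows smooth nonlinear losses under strong convexity. Some restriction on contexts is necessary: adversarial contexts force a delay term $\sqrt{D\ln N}$ [17] and rule out general oracle-efficient learning [14]. Adaptive adversaries and decision-dependent delays are not covered.

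## Appendix A. Background

The following facts are standard. Throughout, $\varepsilon$ is an independent uniform sign.

**(F1) Maximal inequality.** Suppose $\gamma>0$ and $\mathbb E\exp(\gamma X_\pi)\le\exp(\gamma^2s_\pi)$ for every $\pi\in\Pi$. Then every random $\hat\pi\in\Pi$ satisfies
$$\mathbb EX_{\hat\pi}\le\ln N/\gamma+\gamma\,\mathbb Es_{\hat\pi}.$$
This follows from Jensen's inequality applied to $\ln\sum_\pi\exp(\gamma X_\pi-\gamma^2s_\pi)$.

**(F2) Convex order.** Write $X\le_{\rm cx}Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all convex $\phi$. The order is preserved by linear maps and mixtures, and $\mathbb E[Y\mid\mathcal G]\le_{\rm cx}Y$.

If $1.58\,yy^\top\preceq G$, then $\varepsilon y\le_{\rm cx}\mathcal N(0,G)$. Indeed, for a standard normal $g$, conditioning $gy/\mathbb E|g|$ on the sign of $g$ gives $\varepsilon y$. Since $(\mathbb E|g|)^{-2}<1.58$, adding an independent centered Gaussian raises the covariance to $G$.

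**(F3) Poisson processes.** A Poisson process of intensity $\nu$ satisfies $\mathbb E\prod_{\text{points}}u=\exp\int(u-1)\,d\nu$. The union of independent Poisson processes is Poisson, with the sum of the intensities.

**(F4) Optimal design [11].** A compact set spanning $\mathbb R^q$ carries a distribution whose second-moment matrix $G$ satisfies $|w|^2_{G^{-1}}\le q$ on the whole set.

**(F5) Matrices.** Inversion is operator convex on positive definite matrices. If $V'\succeq V\succ0$, then
$$\mathrm{KL}\big(\mathcal N(0,V')\,\|\,\mathcal N(0,V)\big)\le\tfrac14\big(\operatorname{tr}(V^{-1}(V'-V))\big)^2.$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1 (Anchoring)

Let $\bar c_t(x)=\mathbb E[c_t\mid x_t=x]\in\mathcal C$, and fix $\pi\in\Pi$.

**Step 1 (the reports are valid).** Generate $w_t$ from $P_{t^-}(\cdot\mid x_t)$ using an independent seed. Neither the base learner nor the anchors use $x_t$, $c_t$ or this seed before event $t^+$. The order of events is deterministic.

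So, given the base learner's history, the report of round $t$ has the law required for source $t^-$ and cost function $\bar c_t$. Each index is a source at most twice. Averaging over the coins gives
$$\mathbb E\,\mathbb E_x\Big[\sum_i\langle g_i,p_i-\pi\rangle+\sum_t\langle\bar c_t,p_{t^+}-\pi\rangle\Big]\le2R(2T).\tag{3}$$

**Step 2 (pointwise decomposition).** Fix $x$ and drop it from the notation. Since $\bar c_t\in\mathcal C$,
$$\langle\bar c_t,p_{t^-}-p_{t^+}\rangle\le\|p_{t^-}-a_{t^-}\|+\|p_{t^+}-a_{t^+}\|+\sum_{t^-\le i<t^+}\|a_{i+1}-a_i\|.$$
Every event belongs to exactly one round, and $\|p_i-a_i\|=\langle g_i,p_i-\pi\rangle+\langle g_i,\pi-a_i\rangle$. Therefore $\sum_t\langle\bar c_t,p_{t^-}-\pi\rangle$ is at most the bracket in (3) plus
$$\sum_i\langle g_i,\pi-a_i\rangle+\sum_{i<2T}\sigma_i\|a_{i+1}-a_i\|.\tag{4}$$

**Step 3 (counting events).** For $s<t$, the intervals $[s^-,s^+]$ and $[t^-,t^+]$ overlap exactly when $t\le s+d_s$. There are $D$ such pairs. In each pair, exactly two endpoints lie strictly inside the other interval. Hence
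$$\sum_i\sigma_i=\sum_t(t^+-t^-)=T+2D,\qquad\Gamma_{2T}=3T+2D.$$
Also $\sigma_i^2\le2\Gamma_i$, because the backlog rises by at most one per event.

**Step 4 (the anchor's cost).** Taking $n=1$ and $\eta=\sqrt B$ in (1) shows that $\operatorname{conv}\mathcal W$ has diameter at most $4\sqrt B$ in $\|\cdot\|$.

Consider the events with a given value of $z$. On them, $\sum(1+\sigma_i)\le4^z$. By (1), they contribute at most $B/\eta+\eta4^z=2\cdot2^z\sqrt B$ to (4), apart from the jump at the next restart. That jump contributes at most $\sqrt2\,2^z\cdot4\sqrt B$. The total is below $8\cdot2^z\sqrt B$.

The last value of $z$ has $2^z<2\sqrt{\Gamma_{2T}}$. Thus (4) is at most $32\sqrt{B(3T+2D)}\le56\sqrt{B(T+D)}$.

**Step 5 (best policy in hindsight).** We have $\mathbb E\langle c_t,w_t\rangle=\mathbb E\,\mathbb E_x\langle\bar c_t,p_{t^-}\rangle$, so the previous steps bound the expected regret against each fixed $\pi$. The variables $\langle c_t,\pi(x_t)\rangle\in[-1,1]$ are independent across rounds. By Hoeffding's lemma and (F1), moving the minimum inside the expectation costs at most $\sqrt{2T\ln N}$. ∎

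### B.2 Proof of Theorem 2 (No Staleness Amplification)

Assume $q\ln N\le n/16$, since otherwise the trivial bound $2n$ suffices. Put $\gamma=\sqrt{\ln N/(15qn)}$, so that $\gamma q\le1/15$.

**Step 1 (the learner).** Keep scores $S_i\in\mathbb R^\Pi$ with $S_1=0$, and let $Q_i(\pi)\propto\exp(-\gamma S_i(\pi))$. The kernel $P_i$ samples from the design of (F4) with probability $\gamma q$. Otherwise it follows a policy drawn from $Q_i$.

Let $\Sigma_i(x)$ be its second-moment matrix and set $v_i(\pi,x)=|\pi(x)|^2_{\Sigma_i(x)^{-1}}$. Then $|w|^2_{\Sigma_i(x)^{-1}}\le1/\gamma$ on $\mathcal W$, and $\mathbb E_{Q_i}v_i(\pi,x)\le2q$.

Draw a fresh $x'\sim\mu$. On a report $(s,x,w,\ell)$, set $\hat F(\pi)=\ell\,w^\top\Sigma_s(x)^{-1}\pi(x)$ and update
$$S_{i+1}(\pi)=S_i(\pi)-2\gamma v_i(\pi,x')+\big[\hat F(\pi)+\gamma v_s(\pi,x)\big].$$
If the environment passes, omit the bracket.

**Step 2 (one step).** Condition on the past and on $x,x'$. Then $\hat F(\pi)$ has mean $\langle f_i(x),\pi(x)\rangle$ and second moment at most $v_s(\pi,x)$. Also $\gamma|\hat F|\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
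$$\mathbb E\,e^{-\gamma S_{i+1}(\pi)}\le e^{-\gamma S_i(\pi)}e^{u_\pi},\qquad u_\pi=-\gamma\langle f_i(x),\pi(x)\rangle+2\gamma^2v_i(\pi,x').$$
The stale variance $v_s$ has cancelled.

Let $\Omega_i=\sum_\pi e^{-\gamma S_i(\pi)}$ and $F_i(\pi)=\mathbb E_x\langle f_i(x),\pi(x)\rangle$. Since $|u_\pi|\le3\gamma\le1$,
$$\mathbb E\ln(\Omega_{i+1}/\Omega_i)\le-\gamma\,\mathbb E\,\mathbb E_{Q_i}F_i+4\gamma^2q+9\gamma^2.$$

**Step 3 (summing).** Each source is used at most twice, so $\mathbb ES_{n+1}(\pi)\le\mathbb E\sum_iF_i(\pi)$. Also $\ln\Omega_{n+1}\ge-\gamma S_{n+1}(\pi)$. Exploration adds at most $2\gamma qn$. Hence
$$R(n)\le\ln N/\gamma+15\gamma qn\le8\sqrt{qn\ln N}.$$
Theorem 1 gives the stated bound.

**Step 4 (removing the sampler).** The combined algorithm uses at most four sampled contexts per round. Split time into groups of five rounds, and use one kernel throughout each group.

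Designate one uniformly random round of each group. Its feedback is passed on at the end of the group in which it arrives. Discard the feedback of the other four rounds, and put their contexts in a queue that replaces the sampler. The first group only fills the queue, so the queue never runs out. Play arbitrarily in that group and in any incomplete last group.

Given the designations, the designated rounds satisfy (A1)–(A3), with at most $T/5$ rounds and total delay at most $D$. A group's kernel is independent of that group's designation. So the expected regret against a fixed policy is five times that on the designated rounds, plus $O(1)$. Step 5 of B.1 completes the proof. ∎

### B.3 Proof of Theorem 3 (Oracle Efficiency)

Let $R_*=\lambda^{3/2}\sqrt{khrn\ln N}$. If $n<8khr\lambda^3\ln N$, the trivial bound $2n$ is $O(R_*)$. Otherwise the parameter choices give
$$A\le n,\quad\frac1n\le\rho\le\frac1{\ln N}\le1,\quad2A\rho^2\le k,\quad L+1\le3\lambda,\quad\frac1{2n}<b_L\le\frac1n.\tag{5}$$

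For the perturbation determined by $(V,m)$, define the potential
$$\Phi(S)=\mathbb E_Z\min_\pi(S+Z)(\pi),\qquad S\in\mathbb R^\Pi.$$
It is concave in $S$. Increasing $V$ adds centered noise, so it cannot increase $\Phi$.

Let $\Phi_i$ and $S_i$ be the potential and dataset at the start of step $i$, and let $\Phi_i^+$ be the potential after the deposit. The *deposit cost* is $\mathrm{cost}_i=\Phi_i(S_i)-\Phi_i^+(S_i)\ge0$. We show that deposits are cheap and that withdrawals cover the noise in the reports.

**Supporting lemma: the stock suffices.**

In a substep, write $\kappa=\operatorname{tr}(V^{-1}H)=\rho\delta/h$, where $V$ is the matrix before the update.

**Lemma 1.** *For every $(x,j)$:*

*(a) In each substep, $HV^{-1}H\preceq(\rho/h)I$ and $\kappa^2\le\rho/(An)$.*

*(b) The sum of $\kappa$ over all $n^2$ substeps is at most $n/2$. Hence $\sum_i\Delta_i(x)\le kh/(2\rho)$.*

*(c) Levels are well defined, and $0\le m(x,j,l)\le4/b_l$ at all times.*

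*Proof.* (a) We have $HV^{-1}H\preceq\kappa H\preceq(\kappa/\delta)I=(\rho/h)I$. Since $V\succeq AnI$, we also have $\kappa\le r/(An\delta)$. Multiply this by $\kappa=\rho\delta/h$ and use $r\le h$.

(b) Both $\operatorname{tr}H\le\kappa\operatorname{tr}V$ and $\operatorname{tr}H\le r/\delta$ hold. Their product gives $(\operatorname{tr}H)^2\le\operatorname{tr}V$. So $\sqrt{\operatorname{tr}V}$ grows by at most $A/(2n)$ per substep. At the end,
$$\frac{\operatorname{tr}V}{rAn}\le\Big(1+\tfrac12\sqrt{An/r}\Big)^2\le(1+n)^2.$$
By the AM–GM inequality, $\ln\det V$ grows by at most $2r\lambda$ in total. Each substep increases it by at least $\ln(1+A\kappa/n)\ge A\kappa/(2n)$. Thus $\sum\kappa\le4r\lambda n/A=n/2$.

(c) Let $\bar\kappa_i=\rho\bar\delta/h$ be the average of $\kappa$ in step $i$, and let $V$ be the matrix after the deposit. By (F5), $H_i$ is at most the average of the substep matrices $H$. Since $V$ only grows, $\operatorname{tr}(V^{-1}H_i)\le\bar\kappa_i$. Therefore
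$$|H_iw^j|^2_{V^{-1}}\le\bar\kappa_i|w^j|^2_{H_i}\le\bar\kappa_ih/\bar\delta=\rho=b_0,$$
so levels exist.

A decision of level $l$ has $b_l\le2|H_iw^j|^2_{V^{-1}}+1/n$. Under $P_i$, the second moment of $w^j$ is $H_i^{-1}/(1+\Delta_i)$. Hence $b_l\nu_i(x,j,l)\le2\bar\kappa_i+1/n$. By (b), $\sum_i\nu_i(x,j,l)\le2/b_l$. Each $\nu_i$ is withdrawn at most twice. ∎

**Supporting lemma: a maximal inequality for the Poisson part.**

**Lemma 2.** *Let $X_\pi$ be a sum over the Poisson triples $(x,j,l)$ of conditionally independent centered Gaussians with variances at most $16b_l\alpha_\pi(x,j)$. Suppose $8\gamma^2\rho\,\alpha_\pi(x,j)\le1$ everywhere, and put $\alpha(\pi)=\mathbb E_x\sum_j\alpha_\pi(x,j)$. Then every random $\hat\pi$ satisfies*
$$\mathbb EX_{\hat\pi}\le\ln N/\gamma+192\lambda\gamma\,\mathbb E\alpha(\hat\pi).$$

*Proof.* Use (F3), Lemma 1(c) and $e^u-1\le2u$ on $[0,1]$:
$$\ln\mathbb Ee^{\gamma X_\pi}\le\mathbb E_x\sum_{j,l}\frac4{b_l}\big(e^{8\gamma^2b_l\alpha_\pi(x,j)}-1\big)\le64(L+1)\gamma^2\alpha(\pi).$$
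Now apply (5) and (F1). ∎

**Supporting lemma: deposits are cheap.**

**Lemma 3.** $\mathbb E\sum_i\mathrm{cost}_i\le3An\rho\ln N+160A\lambda k/\rho$.

*Proof.* Consider one substep and condition on its $M$ leaders. It replaces $V$ by $V'=V+(A/n)H$, and $\Phi$ by $\Phi'$.

Couple the perturbations $Z,Z'$ by giving them the same static part and the same triples. At each triple put $y'=y+\zeta$, with an independent $\zeta\sim\mathcal N(0,16b_l(V'-V))$. Let $\hat\pi$ and $\hat\pi'$ be the oracle's outputs on $S+Z$ and $S+Z'$.

The policy $\hat\pi'$ is a function of $Z'$, and $\mathbb E[\zeta\mid y']=(A/n)HV'^{-1}y'$. Evaluating $S+Z$ at $\hat\pi'$ therefore gives
$$\Phi(S)-\Phi'(S)\le\frac An\,\mathbb EX_{\hat\pi'},\qquad X_\pi=-\sum_{\text{triples}}\big\langle y',V'^{-1}H\pi^j(x)\big\rangle.$$
Put $\alpha_\pi(x,j)=|H\pi^j(x)|^2_{V^{-1}}$, which is at most $\rho$ by Lemma 1(a). Since $V'^{-1}\preceq V^{-1}$, Lemma 2 applies with $\gamma=1/(3\rho)$:
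$$\Phi(S)-\Phi'(S)\le\frac An\Big(3\rho\ln N+\frac{64\lambda}\rho\,\mathbb E\alpha(\hat\pi')\Big).\tag{6}$$

Next we replace $\hat\pi'$ by $\hat\pi$. There are at most $k\sum_l4/b_l\le16kn$ triples in expectation. By (F5) and Lemma 1(a), each contributes divergence at most $(A\kappa/n)^2/4\le A\rho/(4n^3)$. Pinsker's inequality bounds the total variation distance between the laws of $\hat\pi'$ and $\hat\pi$ by $\sqrt{2kA\rho}/n$.

Only one block of $\pi(x)$ is nonzero, so $0\le\alpha\le\rho$. With (5), this gives
$$\mathbb E\alpha(\hat\pi')\le\mathbb E\alpha(\hat\pi)+k/n.$$

Let $\Sigma(x,j)$ be the second moment of $\hat\pi^j(x)$. Because $H\hat\Sigma H\preceq H$,
$$\mathbb E\alpha(\hat\pi)\le\mathbb E_x\sum_j\kappa(x,j)+\mathbb E_x\sum_j\operatorname{tr}\big(HV^{-1}H(\Sigma-\hat\Sigma)\big).$$
View the matrices in the last sum as block-diagonal $q\times q$ matrices. The Frobenius norm of $HV^{-1}H$ is at most $\rho\sqrt q/h$. The $M$ leaders are independent copies of $\hat\pi$, so $\Sigma-\hat\Sigma$ has expected Frobenius norm at most $h/\sqrt M$. After averaging over the leaders, the last term is thus at most $\rho\sqrt{q/M}\le k/n$.

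By Lemma 1(b), the quantities $\mathbb E\alpha(\hat\pi')$ sum over all substeps to at most $kn/2+2kn$ in expectation. Summing (6) proves the lemma. ∎

**Supporting lemma: bounded costs act almost linearly.**

Let $Q_i$ be the law of a leader, averaged over the $n$ substeps of step $i$. Put $\iota=2\sqrt{kh\ln N/n}$.

**Lemma 4.** *For every $f:\mathcal X\to\mathcal C$, the vector $F(\pi)=\mathbb E_x\langle f(x),\pi(x)\rangle$ satisfies*
$$\Phi_i^+(S_i+F)\ge\Phi_i(S_i)+\mathbb E_{Q_i}F-2\,\mathrm{cost}_i-2\iota.$$

*Proof.* Let $Y$ be one additional static pair, and let $\tilde\pi$ minimize $S_i+Z+Y$, with ties broken by a fixed order on $\Pi$. Then
$$\mathbb E\Phi_i^+(S_i+Y)\ge\Phi_i^+(S_i)+\mathbb EY(\tilde\pi).$$
The $n+1$ static pairs are exchangeable. For each policy, their sum is conditionally Gaussian with variance at most $2kh(n+1)$. By (F1),
$$\mathbb EY(\tilde\pi)\ge-\frac{2\sqrt{kh(n+1)\ln N}}{n+1}\ge-\iota.$$

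Since $|f(x)|^2\le k$, (F2) gives $\varepsilon F\le_{\rm cx}(x,\varepsilon f(x))\le_{\rm cx}Y$ in $\mathbb R^\Pi$, where $x\sim\mu$. By concavity,
$$\Phi_i^+(S_i+F)+\Phi_i^+(S_i-F)\ge2\Phi_i^+(S_i)-2\iota.\tag{7}$$

Let $\Phi$ be the potential at the start of any substep of step $i$, and let $Q$ be the law of its leaders. Then
$$\Phi_i^+(S_i-F)\le\Phi(S_i-F)\le\Phi(S_i)-\mathbb E_QF\le\Phi_i(S_i)-\mathbb E_QF.$$
Average this over the substeps and substitute it into (7). ∎

**Supporting lemma: withdrawals cover stale noise.**

If step $i$ has source $s$, define
$$F_i(\pi)=\mathbb E_x\frac{\langle f_i(x),\pi(x)\rangle}{1+\Delta_s(x)}.$$
If the environment passes, set $F_i=0$.

**Lemma 5.** *Condition on everything before the report of step $i$ is drawn. Then $\mathbb ES_{i+1}=S_i+F_i$ and $\mathbb E\Phi_{i+1}(S_{i+1})\ge\Phi_i^+(S_i+F_i)$.*

*Proof.* The claim is trivial after a pass. Otherwise let $\hat F\in\mathbb R^\Pi$ be the appended pair $(x,y)$. The second moment of $w^j$ under $P_s$ is $H_s^{-1}/(1+\Delta_s)$, so $\mathbb E\hat F=F_i$.

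Let $\hat F'$ be an independent copy of $\hat F$. Let $\chi$ be an independent Bernoulli variable with mean $p=1-1/e$. Symmetrization and conditioning give
$$\hat F-F_i\le_{\rm cx}\varepsilon(\hat F-\hat F')\le_{\rm cx}2\varepsilon\hat F\le_{\rm cx}(2/p)\chi\varepsilon\hat F.$$

The report's context, block and level have law $\nu_s(x,j,l)\mu(dx)$. By the definition of levels, $yy^\top\preceq b_lV(x,j)$ holds for the matrix after the deposit of step $s$. It also holds for the current matrix, which is at least as large.

Since $1.58(2/p)^2<16$, (F2) yields $(2/p)\chi\varepsilon\hat F\le_{\rm cx}\chi Y_1$. Here $Y_1$ is the perturbation pair, with the current $V$, of one triple drawn from $\nu_s\mu$.

Let $Y$ be the sum of a Poisson$(1)$ number of independent copies of $Y_1$. Conditioning on whether this sum is nonempty and on its first term gives $\chi Y_1\le_{\rm cx}Y$. By (F3), adding $Y$ to the perturbation with stock $m-\nu_s$ recovers the perturbation with stock $m$. Concavity now gives
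$$\mathbb E\Phi_{i+1}(S_i+\hat F)\ge\mathbb E\Phi_{i+1}(S_i+F_i+Y)=\Phi_i^+(S_i+F_i).\qquad∎$$

**Main proof of Theorem 3.**

**Step 1 (telescoping).** Lemma 4 applies to $F_i$ because $f_i/(1+\Delta_s)$ takes values in $\mathcal C$. The perturbation is centered, so $\Phi_{n+1}(S_{n+1})\le S_{n+1}(\pi)$ for each $\pi$. Lemmas 4 and 5 give
$$\mathbb E\sum_i\big(\mathbb E_{Q_i}F_i-F_i(\pi)\big)\le-\Phi_1(0)+2\,\mathbb E\sum_i\mathrm{cost}_i+2n\iota.\tag{8}$$

**Step 2 (the initial potential).** By (F1), the static part contributes at most $n\iota$ to $-\Phi_1(0)$. For the Poisson part, apply Lemma 2 with
$$\alpha_\pi(x,j)=An|\pi^j(x)|^2,\qquad\gamma=\sqrt{\ln N/(192\lambda Anh)}.$$
Its hypothesis holds because $\rho\ln N\le1$. Since $\alpha(\pi)\le Anh$,
$$-\Phi_1(0)\le n\iota+2\sqrt{192\lambda Anh\ln N}=O(R_*).$$

**Step 3 (passing to stale regret).** Three replacements turn the left side of (8) into the stale regret.

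- Replacing $Q_i$ by the empirical law $\hat Q_i$ costs at most $\sqrt{kh/M}\le\sqrt{k/n}$ per step in expectation. This follows from Cauchy–Schwarz and $|f_i(x)|\le\sqrt k$, so it holds even if $f_i$ depends on the leaders.
- Replacing $\hat Q_i$ by $P_i$ costs at most $2\mathbb E_x\Delta_i(x)$.
- Replacing $f_i/(1+\Delta_s)$ by $f_i$ costs at most $2\mathbb E_x\Delta_s(x)$.

Each source is used at most twice. By Lemma 1(b), the replacements cost at most $\sqrt{kn}+3kh/\rho$ in total.

**Step 4 (combining).** The parameter choices and $r\le h$ give
$$An\rho\ln N=8R_*,\qquad A\lambda k/\rho\le8R_*,\qquad kh/\rho\le R_*,\qquad n\iota\le2R_*.$$
Lemma 3 and (8) show that the stale regret is $O(R_*)$. Since $khr=qh$, Theorem 1 completes the proof. ∎

### B.4 Proof of Theorem 4 (The Price of Delay)

**Part (a).** Since $0\in\mathcal C$, a strategy for a fixed horizon keeps its regret bound on every prefix. The doubling trick therefore gives one deterministic strategy with regret at most $4\beta\sqrt n$ at every time $n$. By symmetry of $\mathcal C$, we may treat costs as gains.

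Let $\varphi(\theta)=\max_{w\in\mathcal W}\langle\theta,w\rangle$ and $\gamma=\eta/6$. Define
$$U(\theta)=\sup\ \mathbb E\Big[\varphi\Big(\theta+\sum_{t\le\tau}\varepsilon_tz_t\Big)-\gamma\tau\Big].$$
The supremum is over bounded stopping times $\tau\ge0$ and predictable $z_t\in\mathcal C$, relative to independent signs $\varepsilon_t$. The function $U$ is convex and $U\ge\varphi$.

Run the doubling strategy on the gains $\varepsilon_tz_t$. Its total gain has mean zero by optional stopping. Hence
$$U(0)\le\sup_{s\ge0}\big(4\beta\sqrt s-\gamma s\big)=4\beta^2/\gamma.$$
Also $U(\theta+\theta')\le U(\theta)+\varphi(\theta')$. So $U$ is finite and its subgradients lie in $\operatorname{conv}\mathcal W$.

Prepending one step $z\in\mathcal C$ to strategies for $\theta\pm z$ shows that
$$U(\theta+z)+U(\theta-z)\le2U(\theta)+2\gamma.\tag{9}$$
For $a\in\partial U(\theta)$, this implies $U(\theta+z)\le U(\theta)+\langle z,a\rangle+2\gamma$. Applying (9) at $\theta+z$ then gives
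$$U(\theta+2z)\le U(\theta)+\langle2z,a\rangle+6\gamma.\tag{10}$$

Let $\theta_i=\sum_{i'<i}g_{i'}$, and let $a_i$ be the shortest vector in $\partial U(\theta_i)$. For $c\in\mathcal C$, use convexity and (10) with $2z=g_i+c$:
$$\langle c,a_{i+1}\rangle\le U(\theta_i+g_i+c)-U(\theta_i+g_i)\le\langle c,a_i\rangle+6\gamma.$$
Thus $\|a_{i+1}-a_i\|\le\eta$. Finally,
$$\varphi(\theta_{n+1})\le U(\theta_{n+1})\le U(0)+\sum_{i\le n}\langle g_i,a_i\rangle+2\gamma n,$$
which gives (1) with $B=24\beta^2$.

**Part (b).** Form $n=\lfloor T/(d+1)\rfloor$ groups of $d+1$ consecutive rounds. Use one deterministic, context-independent cost vector per group, and zero costs afterwards.

No feedback from a group arrives before its last decision. So the learner's expected average decision in a group is a point of $\operatorname{conv}\mathcal W$ determined by the costs of earlier groups. This defines a deterministic strategy for the $n$-round single-level game. Since $\Pi$ contains the constant policies, the worst-case regret is at least $(d+1)\mathrm{Val}_n$.

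Now fix $n$ and take $T=n(d+1)$, so that $D\le n(d+1)^2$. A guarantee $o(T)+b\sqrt D$ implies
$$(d+1)\mathrm{Val}_n\le o\big(n(d+1)\big)+b(d+1)\sqrt n.$$
Letting $d\to\infty$ gives $b\ge\mathrm{Val}_n/\sqrt n$. This holds for every $n$, so $b\ge\beta$. ∎
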